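# How Much Personalization Does Top-$K$ Recommendation Need under Competing Content Creators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Yao et al. (2023a), the welfare guarantee for top-$K$ recommendation depends on the part of a user's taste that the platform cannot predict. Their price of anarchy bound is $1+O(1/\log K)$, and it deteriorates to 2 as this noise vanishes. We ask what happens when tastes stay fixed and the platform learns to predict them.

Exactly one family of better predictors leaves an independent Gumbel residual. For each of them and every list length, including $K=1$, we prove that the worst-case price of anarchy with $n$ creators and taste scale $\beta$ is $1+(1+o(1))/(8\beta^2\log^3 n)$. The remaining loss is governed by inequality: up to a polynomially small error, it is at most $\beta$ times the mean log deviation of user utilities, and this bound is tight. We also determine how much prediction is needed. For $K<n$, the worst-case loss per user vanishes if and only if the predicted share of the taste variance is of larger order than $K/(n\log(K+1))$.

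## 1. Introduction

> *"… the knowledge of the particular circumstances of time and place."*
>
> — F. A. Hayek, *The Use of Knowledge in Society*, 1945.

Recommendation platforms work hard to predict individual tastes. Their predictions also determine how creators are paid, and therefore which content gets made. Does a better predictor make the competition among creators more efficient or less?

The model of Yao et al. (2023a) gives this question a precise form. A user's utility is a relevance score in $[0,1]$, known to the platform, plus a Gumbel shock of scale $\beta$, which the platform cannot predict. The platform lists the $K$ most relevant items, and creators are paid for the engagement they generate. The resulting bound on the price of anarchy (PoA) approaches 1 slowly as $K$ grows. It equals 2 when $K=1$ and tends to 2 as $\beta\to0$. One might conclude that efficiency requires long lists and poor predictions.

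Lowering $\beta$, however, changes the users by removing their idiosyncratic tastes. A better predictor leaves those tastes intact and moves part of them into the ranking score. We call this *personalization*, and we show that it has the opposite effect. The table gives worst-case values for fixed $\beta$ as the number of creators $n$ grows.

| Predictor, reward and list length | Loss per user | PoA $-\,1$ |
|---|---|---|
| No personalization, engagement, any $K<n$ | $\Theta(1)$ | $\Theta(1/\log(K+1))$ |
| Fixed personalization, engagement, any $K$ | $\sim 1/(8\beta\log^2 n)$ | $\sim 1/(8\beta^2\log^3 n)$ |
| Fixed personalization, exposure, any $K$ | $n^{-\Omega(1)}$ | $n^{-\Omega(1)}$ |

The analysis separates two sources of loss. The first is the cutoff at rank $K$: an item that barely enters a list collects clicks while adding almost no value. Personalization removes the resulting distortion, and we find the exact order of personalization required. For a list of bounded length, it is necessary and sufficient to predict an $\omega(1/n)$ share of the variance.

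The second source is the engagement reward. It pays more for a click from a well-served user, so it draws creators toward users who are already satisfied. The cost of this bias is measured by a standard index of inequality. Exposure rewards do not have the bias, so the ranking of the two rewards found by Yao et al. is reversed in large personalized markets.

These are large-market results. Our constants grow exponentially in $1/\beta$, and the bounds are not informative for a handful of creators.

## 2. Related Work

The closest work is Yao et al. (2023a), whose game and closed-form utilities we use. They prove the upper bound described above, and a lower bound for $\beta\le1$ and $K\le\min\{n-1,e^{1/(5\beta)}\}$. Later papers redesign the rewards (Yao et al., 2023b) or let creators act in groups (Yu et al., 2025). Hron et al. (2022), Jagadeesan et al. (2022) and Acharya et al. (2024) study the structure of equilibria in related exposure and engagement games.

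Wang et al. (2025) also connect prediction with creator competition. They compare the optimal regularization of a user embedding with and without strategic creators, theoretically in a one-user game and experimentally beyond it. We vary the platform's information and determine worst-case efficiency over all populations and action sets. We know of no earlier result of this kind for top-$K$ recommendation.

Our predictors come from the decomposition of a Gumbel variable that Cardell (1997) used for nested logit models; see also Galichon (2022). We read one component as the platform's knowledge. The role of taste tails in markets with many sellers is familiar from price competition (Gabaix et al., 2016).

We sum unilateral deviations as in the smoothness framework of Roughgarden (2015). Feldman et al. (2016) show that such arguments can improve in large games, and Hoy et al. (2017) derive auction guarantees from observed data. The passage from proportional shares to logarithmic welfare by Jensen's inequality is classical (Bell and Cover, 1980; Kelly, 1997). Our main technical step shows that personalized top-$K$ ranking produces such shares, uniformly in $K$.

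## 3. A Model of Personalized Creator Competition

The game has the following ingredients. Only the third is new.

1. **Creators and users.** There are $n\ge2$ creators with arbitrary action sets $\mathcal S_i$, and $m$ user types $x_1,\dots,x_m$. Each type is a unit mass of users. Content $s$ has relevance $\sigma(s,x_j)\in[0,1]$ for type $j$.

2. **Tastes.** A user of type $j$ values creator $i$'s content at $\sigma(s_i,x_j)+\varepsilon_i$. Whatever content is produced, the shocks $\varepsilon_i$ are i.i.d. zero-mean Gumbel variables of scale $\beta>0$.

3. **The predictor.** Fix $\lambda\in(0,1]$ and put $\delta=1-\lambda$. Write
$$\varepsilon_i=\beta(\eta_i+\lambda\xi_i),\qquad \eta_i=\lambda\log S_i-\delta\gamma. \tag{1}$$
Here $\xi_i$ is zero-mean Gumbel of scale 1, $S_i$ is positive stable with $\mathbb E e^{-tS_i}=e^{-t^\lambda}$, and $\gamma$ is Euler's constant. All the $S_i$ and $\xi_i$ are independent. The platform observes each user's $\eta_1,\dots,\eta_n$.

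4. **Recommendation and choice.** The platform lists the $K\le n$ items with the largest predicted utilities $\sigma(s_i,x_j)+\beta\eta_i$, breaking ties uniformly. The user picks her favorite listed item. Her expected utility at the profile $\mathbf s$ is $\pi_j(\mathbf s)$.

5. **Rewards and welfare.** Creator $i$ receives the engagement
$$u_i(\mathbf s)=\sum_j\mathbb E\big[(\sigma(s_i,x_j)+\varepsilon_i)\,\mathbf 1\{\text{a user of type }j\text{ picks }i\}\big].$$
Welfare is $W(\mathbf s)=\sum_j\pi_j(\mathbf s)=\sum_i u_i(\mathbf s)$.

To verify (1), let $E$ be a standard exponential variable independent of $S$. Then
$$\Pr[\lambda\log(S/E)\le x]=\mathbb E\exp(-Se^{-x/\lambda})=\exp(-e^{-x}).$$
The Gumbel characteristic function has no zeros, so no other law for $\eta_i$ leaves an independent Gumbel residual of this scale. The predictor explains a share $1-\lambda^2\in[\delta,2\delta]$ of the taste variance. At $\lambda=1$ we have $\eta_i=0$ and recover the game of Yao et al. (2023a).

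**The question and the equilibrium concept.** A distribution $\alpha$ over profiles is a *coarse correlated equilibrium* (CCE) if $\mathbb E_\alpha u_i(\mathbf s)\ge\mathbb E_\alpha u_i(s_i',\mathbf s_{-i})$ for all $i$ and $s_i'$. Its loss per user is
$$\Delta(\alpha)=\frac1m\Big(\sup_{\mathbf s}W(\mathbf s)-\mathbb E_\alpha W\Big).$$
For fixed $\beta$, let $\Delta^*(n,K,\lambda)$ and $\mathrm{PoA}^*(n,K,\lambda)$ be the suprema of $\Delta(\alpha)$ and of $\sup W/\mathbb E_\alpha W$ over all games and their CCEs.

Let $L$ be a user's expected utility when every relevance is zero. Then
$$L\le\pi_j(\mathbf s)\le L+1. \tag{2}$$
Hence $\Delta^*\le1$ and $\mathrm{PoA}^*\le1+\Delta^*/L$. A growing baseline $L$ pushes the ratio to 1 however creators behave. We therefore ask the stronger question of when, and how fast, $\Delta^*$ tends to zero.

## 4. The Price of Anarchy under Personalization

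### 4.1 Matching Upper and Lower Bounds

Draw $\mathbf s\sim\alpha$ and, independently, a uniform type $J$. The *mean log deviation* (Theil, 1967) of user utility is
$$\mathrm{MLD}(\alpha)=\log\mathbb E\,\pi_J(\mathbf s)-\mathbb E\log\pi_J(\mathbf s).$$
It is nonnegative, and it vanishes exactly when $\pi_J(\mathbf s)$ is constant.

**Theorem 1.** *There is a constant $C_\beta$, depending only on $\beta$, such that every CCE of every game with $\lambda<1$ satisfies*
$$\Delta(\alpha)\le\beta\,\mathrm{MLD}(\alpha)+C_\beta\sqrt{\frac{K^\lambda}{\delta n}}. \tag{3}$$
*Moreover, $\mathrm{MLD}(\alpha)\le\frac18\log^2(1+1/L)$.*

For fixed $\lambda$, the last term of (3) is $O(n^{-\delta/2})$ for all $K\le n$. The first term depends only on the average engagement of each type, so a platform can evaluate it without knowing what else its creators could have produced. In particular, an equilibrium that serves all types equally well is almost optimal.

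The next theorem shows that (3) is tight for every pattern of inequality, and it identifies the worst case.

**Theorem 2.** *Fix $\beta>0$ and $\lambda\in(0,1)$. As $n\to\infty$, uniformly in $1\le K\le n$,*
$$\Delta^*=\frac{1+o(1)}{8\beta\log^2 n},\qquad \mathrm{PoA}^*=1+\frac{1+o(1)}{8\beta^2\log^3 n}.$$
*More precisely, fix a nonconstant $r\in[0,1]^m$. For all large $n$ there is a game in which the creators share two actions, and one action is strictly dominant and has relevance $r_j$ for type $j$. Its unique CCE satisfies*
$$\Delta(\alpha)=(1+o(1))\,\beta\,\mathrm{MLD}(\alpha)=(1+o(1))\frac{\mathrm{Var}(r_J)}{2\beta\log^2 n}.$$

The leading term depends on neither the list length nor the quality of the predictor. Since the lower bound uses dominant strategies, equilibrium selection cannot improve it.

### 4.2 The Personalization Threshold

Theorem 2 applies to any fixed amount of personalization. We now let that amount shrink as the market grows.

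**Theorem 3.** *Fix $\beta>0$. Let $K=K_n\in\{1,\dots,n-1\}$ and $\lambda=\lambda_n\in(0,1]$ be arbitrary sequences. Then*
$$\Delta^*(n,K,\lambda)\to0\quad\Longleftrightarrow\quad D:=\frac{\delta n\log(K+1)}{K}\to\infty.$$

To interpret $D$, suppose $\delta$ is small. About $\delta n$ items receive a markedly favorable prediction for a given user. Near the threshold, the best of these have total choice weight of order $\delta n\log(K+1)$, while a list of ordinary items has weight of order $K$. The loss vanishes when the first kind of item attracts nearly all clicks. Longer lists therefore require *more* personalization.

### 4.3 Implications of the Bounds

**Creators who learn.** The guarantee does not require play to converge.

**Corollary 1.** *Let $\lambda<1$, and suppose every creator has external regret at most $\mathrm{Reg}\ge0$ over $T$ rounds. Then the time-averaged distribution of play satisfies (3) with the additional term $\beta n\,\mathrm{Reg}/(mLT)$.*

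**Exposure versus engagement.** Under exposure rewards, a creator is paid her expected number of clicks. Yao et al. (2023a, Proposition 1) show that without personalization this can be far worse than engagement. With personalization and large $n$, it has the better worst case.

**Proposition 1.** *Under exposure rewards and $\lambda<1$, every CCE satisfies $\Delta(\alpha)\le C_\beta\sqrt{K^\lambda/(\delta n)}$.*

**Comparison with an omniscient planner.** Let $W^{\rm FB}$ be the welfare of a planner who dictates all content and gives each user her favorite among all $n$ items. No predictor or recommendation policy can exceed it.

**Corollary 2.** *For $\lambda<1$, every CCE satisfies*
$$\frac{W^{\rm FB}-\mathbb E_\alpha W}{m}\le\Delta(\alpha)+\frac{\beta\lambda^2}{\delta}\,\Gamma(1+1/\lambda)\,K^{-\delta/\lambda}.$$

At $\lambda=1/2$, for example, the gap is at most $\beta/K+O(1/\log^2 n)$. At $\lambda=1$ it is $\beta\log(n/K)$ even when all content is equally relevant.

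**The original model.** When $K=n$, the predictor plays no role. Theorem 2 then gives the rate $1+\Theta(1/\log^3K)$ for the game of Yao et al. itself, improving their $1+O(1/\log K)$. When $K=n-1$, Theorem 3 and (2) give $1+\Theta(1/\log K)$. Excluding a single item from each list thus changes the rate.

### 4.4 Proof Highlights of Theorem 1

Consider one user type, and measure utilities in units of $\beta$. Put $b=1/\beta$ and $B=e^b$. A profile determines *levels* $a_i=\sigma(s_i,x)/\beta\in[0,b]$. Write
$$v_i=e^{a_i},\qquad Z=\sum_i v_i,\qquad y_i=a_i+\eta_i.$$
Let $\mathcal T$ index the $K$ largest *scores* $y_i$, and define
$$\Pi=\lambda\log\sum_{k\in\mathcal T}e^{y_k/\lambda},\qquad P_i=\mathbf 1\{i\in\mathcal T\}\,e^{(y_i-\Pi)/\lambda}.$$
Given $\eta$, the user's expected utility is $\Pi$, she picks $i$ with probability $P_i$, and $i$'s expected engagement is $P_i\Pi$. This is Lemma 1 of Yao et al. (2023a), whose proof covers arbitrary real scores. Set
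$$\pi(a)=\mathbb E\Pi,\qquad p_i(a)=\mathbb EP_i,\qquad u_i(a)=\mathbb E[P_i\Pi],\qquad \ell=\pi(0)=L/\beta.$$

The first lemma says that predictions have an exponential tail, with an error bound that is uniform in $\lambda$.

**Lemma 1 (Tail of the prediction).** *Let $\lambda<1$. Then $\mathbb E\eta=0$ and $\mathbb E\eta^2\le4\delta$. For some $q\in[\delta/2,\delta]$, the density $g$ of $\eta$ satisfies*
$$\Big|\frac{g(y)}{qe^{-y}}-1\Big|\le3e^{-y}\qquad(y\ge2).$$
*In particular, $\delta e^{-y}/4\le g(y)\le2\delta e^{-y}$ for $y\ge2$.*

Raising a level by $t$ therefore multiplies the frequency of every high score by about $e^t$. If high scores account for most clicks, creators are paid as though there were no cutoff.

**Lemma 2 (Proportional shares).** *Let $\lambda<1$ and $H\ge b+2$. Write $\Pi^0$ for $\Pi$ at $a=0$, and put*
$$\mu=\mathbb E\min\{1,Ke^{(H-\Pi^0)/\lambda}\},\qquad \theta=e^{-H}+\mu+\frac1{\delta n}.$$
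*If $\theta$ is below a constant depending only on $\beta$, then $\ell\ge1$, and for all $a$ and $i$,*
$$p_i(a)\ge(1-O(\theta))\frac{v_i}{Z},\qquad u_i(a)\ge(1-O(\theta))\frac{v_i}{Z}\,\pi(a), \tag{4}$$
$$\pi(a)=\ell+\log(Z/n)+O(\theta). \tag{5}$$
*The implied constants depend only on $\beta$.*

Shares have order $1/n$, and (4) needs a small relative error for every $K$. We avoid computing the law of the list. Instead, we raise creator $i$ to the top level, so that everyone faces opponents at least as strong as hers. Total rewards in that profile then bound her original reward from below. Summing (4) over deviations and applying Jensen's inequality gives Theorem 1.

## 5. Conclusion and Future Work

In a large market, a small amount of personalization makes creator competition efficient at every list length. The leading loss that remains comes from paying more for the clicks of satisfied users. We leave two questions open.

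**Open Question 1.** What replaces the threshold of Theorem 3 when the residual is not an independent Gumbel variable?

**Open Question 2.** What is the limiting worst-case loss when $D$ tends to a positive constant?

## Appendix A. Proof of Theorem 1

All appendices use the units and notation of Section 4.4, except that $\Delta$ and $L$ keep their original units. We write $x_+$ and $x_-$ for positive and negative parts.

The quantity $\Pi$ is the maximum of $\lambda\log\sum e^{y_k/\lambda}$ over all $K$-subsets. It is therefore nondecreasing in every score, it increases by $t$ when all scores do, and it is at least $\max_k y_k$. The first two facts give (2).

### A.1 Proof of Lemma 1

In this subsection, $\pi$ denotes the circle constant. By (1), $\eta$ has mean zero and variance $(1-\lambda^2)\pi^2/6\le4\delta$.

The density of $S$ is (Feller, 1971, Section XVII.6)
$$\frac1\pi\sum_{k\ge1}(-1)^{k+1}\frac{\Gamma(\lambda k+1)}{k!}\sin(\pi\lambda k)\,x^{-\lambda k-1}.$$
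With $t=e^{-y-\delta\gamma}$, a change of variables gives
$$g(y)=\frac1{\pi\lambda}\sum_{k\ge1}(-1)^{k+1}\frac{\Gamma(\lambda k+1)}{k!}\sin(\pi\lambda k)\,t^k.$$
By the reflection formula, the first term is $qe^{-y}$, where $q=\delta e^{-\delta\gamma}/\Gamma(1+\delta)$. Log-convexity of $\Gamma$ gives $e^{-\delta\gamma}\le\Gamma(1+\delta)\le1$, so $q\in[\delta/2,\delta]$.

For $k\ge2$ we have $|\sin(\pi\lambda k)|\le k\sin(\pi\lambda)$ and
$$\Gamma(\lambda k+1)\le\Gamma(\lambda+k)\le k!\,\Gamma(\lambda+1).$$
The $k$th term is thus at most $kt^{k-1}$ times the first in absolute value. For $y\ge2$ we have $t\le e^{-y}<1/5$, and so
$$\sum_{k\ge2}kt^{k-1}=(1-t)^{-2}-1\le3t.\qquad\blacksquare$$

### A.2 The Largest Prediction

Let $M=\max_k\eta_k$ and $\widehat M=\max\{M,2\}$. Note that $\Pi\ge M$ at every profile.

**Lemma 3.** *Let $\lambda<1$. The variable $e^{-\widehat M}$ is stochastically dominated by an exponential variable of rate $\delta n/4$. Moreover,*
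$$\nu:=\mathbb EM_-=O\Big(\frac1{\delta n^2}\Big),\qquad \log\frac{\delta n}4-4\le\ell\le\log n,\qquad \mu\le\frac{4K^\lambda e^H}{\delta n}.$$

*Proof.* Lemma 1 gives $\Pr[M<y]\le\exp(-\delta ne^{-y}/4)$ for $y\ge2$. This proves the domination.

Put $p=\Pr[\eta\ge0]$, so that $p\ge\delta e^{-2}/4\ge\delta/30$. By Cauchy–Schwarz, $\mathbb E\eta_-=\mathbb E\eta_+\le\sqrt{4\delta p}\le\min\{2,11p\}$. Now $M_-\le(\eta_1)_-$, and $M_-$ vanishes unless $\eta_2,\dots,\eta_n$ are all negative. Hence $\nu\le2$ and
$$\nu\le11p\,e^{-pn/2}=O(1/(pn^2)).$$

Jensen's inequality gives $\mathbb E\widehat M\ge\log(\delta n/4)$. Since $M\ge\widehat M-2-M_-$, the lower bound on $\ell$ follows. The upper bound is the utility of seeing all $n$ items.

Finally, $\min\{1,x\}\le\min\{1,x^\lambda\}$ and $H\ge2$, so
$$\mu\le\mathbb E\min\{1,K^\lambda e^{H-M}\}\le K^\lambda e^H\,\mathbb Ee^{-\widehat M}\le\frac{4K^\lambda e^H}{\delta n}.\qquad\blacksquare$$

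### A.3 Proof of Lemma 2

If $\theta$ is small, then $\delta n$ is large, so $\ell\ge1$ by Lemma 3. Also $1/n\le\theta$.

We treat both rewards at once. Let $F(x)=1$ for exposure and $F(x)=x$ for engagement. Define the rewards earned at high scores:
$$h_i(a)=\mathbb E[P_iF(\Pi)\mathbf 1\{y_i\ge H\}],\qquad h(a)=\sum_i h_i(a).$$

**Step 1: high scores carry most of the reward.** Let $N=\sum_{k:\,y_k<H}P_k$. Then $N\le\chi(\Pi)$, where $\chi(x)=\min\{1,Ke^{(H-x)/\lambda}\}$ is nonincreasing. Since $\Pi\ge\Pi^0$, we have $\mathbb E\chi(\Pi)\le\mu$.

For exposure this gives $h(a)\ge1-\mu$. For engagement, $\Pi<0$ forces $N=1$, so $h(a)=\mathbb E[(1-N)\Pi_+]$. Two nondecreasing functions of one random variable have nonnegative covariance. Applying this to $1-\chi(\Pi)$ and $\Pi_+$ gives
$$(1-\mu)\pi(a)\le(1-\mu)\mathbb E\Pi_+\le h(a)\le\mathbb E\Pi_+\le\pi(a)+\nu. \tag{6}$$

**Step 2: a creator's own level factors out.** Suppose creator $i$ has score $y\ge H$. Let $t$ be the $K$th largest opposing score, with $t=-\infty$ if $K=n$. Let $V$ be the sum of $e^{y_k/\lambda}$ over the $K-1$ largest opposing scores. Her reward is
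$$\psi(y;y_{-i})=\mathbf 1\{y>t\}\,e^{y/\lambda}F(x)e^{-x/\lambda},\qquad x=\lambda\log(V+e^{y/\lambda})\ge2.$$
The function $F(x)e^{-x/\lambda}$ is positive and decreasing for $x\ge2$. Both $t$ and $V$ are symmetric and nondecreasing in the opposing scores. Therefore
$$I(a_{-i})=q\int_H^\infty e^{-y}\,\mathbb E\psi(y;y_{-i})\,dy$$
is symmetric and nonincreasing in the opposing levels. It is finite because $\psi\le F(y)$.

The density of $y_i$ is $g(y-a_i)$. With $\epsilon=3Be^{-H}<1/2$, Lemma 1 yields
$$(1-\epsilon)v_iI(a_{-i})\le h_i(a)\le(1+\epsilon)v_iI(a_{-i}). \tag{7}$$

**Step 3: comparison with two extreme profiles.** Obtain $a^+$ and $a^-$ from $a$ by setting the $i$th level to $b$ and to $0$, respectively.

For $k\ne i$, the multiset $a^+_{-k}$ is $a_{-i}$ with $a_k$ replaced by $b$. Thus $I(a^+_{-k})\le I(a_{-i})$, and similarly $I(a^-_{-k})\ge I(a_{-i})$. Both hold with equality for $k=i$. Summing (7) over all creators in each profile gives
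$$h(a^+)\le(1+\epsilon)(Z+B)I(a_{-i}),\qquad h(a^-)\ge(1-\epsilon)(Z-B)I(a_{-i}).$$
Here $Z\ge n>B$ because $\theta$ is small. Substituting into (7),
$$\frac{1-\epsilon}{1+\epsilon}\cdot\frac{v_i\,h(a^+)}{Z+B}\le h_i(a)\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{v_i\,h(a^-)}{Z-B}. \tag{8}$$

For exposure, $p_i\ge h_i$ and $h(a^+)\ge1-\mu$, which proves the first part of (4).

For engagement, $u_i\ge h_i-\nu$, and (6) gives $h(a^+)\ge(1-\mu)\pi(a)$. Lemma 3 gives $\nu=O(\theta/n)$, while $v_i\pi(a)/Z\ge1/(nB)$. This proves the second part.

**Step 4: welfare.** Both $(p_i)$ and $(v_i/Z)$ are probability vectors, so (4) implies $\sum_i|p_i-v_i/Z|=O(\theta)$ at every profile.

Almost surely, $\Pi$ is continuous and piecewise smooth along the segment from $0$ to $a$, with partial derivatives $P_i$. The partial derivatives of $\log Z$ are $v_i/Z$. Integrating along the segment and taking expectations,
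$$\pi(a)-\ell-\log\frac Zn=\int_0^1\sum_i a_i\Big(p_i(ta)-\frac{e^{ta_i}}{\sum_k e^{ta_k}}\Big)dt=O(\theta).\qquad\blacksquare$$

### A.4 Completing the Proof

Suppose Lemma 2 applies, and fix any profile $\mathbf s^*$. A unilateral deviation changes each $Z_j$ by a factor $1+O(1/n)$. By (5), it changes $\pi_j\ge1$ by $O(\theta)$. Applying (4) at each profile $(s_i^*,\mathbf s_{-i})$ and summing gives
$$\sum_i u_i(s_i^*,\mathbf s_{-i})\ge(1-O(\theta))\sum_j\pi_j(\mathbf s)\frac{Z_j(\mathbf s^*)}{Z_j(\mathbf s)}.$$
Since rewards sum to welfare, the CCE inequalities imply
$$\mathbb E\,\pi_J(\mathbf s)\ge(1-O(\theta))\,\mathbb E\Big[\pi_J(\mathbf s)\frac{Z_J(\mathbf s^*)}{Z_J(\mathbf s)}\Big]. \tag{9}$$
Take logarithms and apply Jensen's inequality on the right:
$$\mathbb E\log\frac{Z_J(\mathbf s^*)}{Z_J(\mathbf s)}\le\mathrm{MLD}(\alpha)+O(\theta).$$
By (5), the left side is $\mathbb E[\pi_J(\mathbf s^*)-\pi_J(\mathbf s)]+O(\theta)$. Taking the supremum over $\mathbf s^*$ gives
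$$\Delta(\alpha)\le\beta\,\mathrm{MLD}(\alpha)+O(\theta). \tag{10}$$

Put $\tau=\sqrt{K^\lambda/(\delta n)}$. If $\tau$ exceeds a small constant depending on $\beta$, then (3) follows from $\Delta\le1$. Otherwise choose $e^H=Be^2/\tau$. Lemma 3 gives $\theta=O(\tau)$, and (10) proves (3).

Finally, Hoeffding's lemma states that $\log\mathbb Ee^X-\mathbb EX\le d^2/8$ when $X$ lies in an interval of length $d$. By (2), it applies to $X=\log\pi_J(\mathbf s)$ with $d=\log(1+1/L)$. $\blacksquare$

## Appendix B. Proof of Theorem 2

Constants here may depend on $\beta$, $\lambda$ and $r$, but not on $K$. Lemma 3 gives $\ell=\log n+O(1)$, so Theorem 1 proves both upper bounds.

**A two-sided payoff estimate.** Choose $e^H=n^{\delta/2}$. Lemma 3 gives $\theta=O(n^{-\delta/2})$ for all $K\le n$. On the event $y_i<H$ we have $P_i\le\min\{1,e^{(H-\Pi)/\lambda}\}$. This bound is nonincreasing in $\Pi$, so its covariance with $\Pi_+$ is nonpositive. By Lemma 3,
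$$u_i-h_i\le\mathbb Ee^{(H-\widehat M)/\lambda}\cdot\mathbb E\Pi_+\le\Gamma(1+1/\lambda)\Big(\frac{4e^H}{\delta n}\Big)^{1/\lambda}(\pi(a)+\nu).$$
The right side is $O(n^{-1-\delta/(2\lambda)}\pi(a))$. Together with (4), (6) and (8), this gives
$$u_i(a)=\big(1+O(n^{-\delta/2})\big)\frac{v_i}{Z}\,\pi(a). \tag{11}$$

**The instance.** Put
$$c_j=r_j/\beta,\qquad \pi_j^0=\ell+c_j,\qquad \zeta=n^{-\delta/4},\qquad \rho_j=(1-\zeta)\frac{\bar\pi}{\pi_j^0},$$
where $\bar\pi$ is the average of the $\pi_j^0$. Action $s^0$ has level $c_j$ for type $j$, and action $s^1$ has level $c_j+\log\rho_j$.

The average $\bar c$ of the $c_j$ lies in $(0,b)$, because $r$ is nonconstant. Also
$$c_j+\log\rho_j=(1-1/\ell)c_j+\bar c/\ell+O(\ell^{-2}).$$
All levels therefore lie in $[0,b]$ for large $n$.

**Dominance.** Fix a creator, and suppose $k$ of her opponents play $s^1$. Put
$$z_j=1+\frac kn(\rho_j-1),\qquad w_j=\frac{\pi_j^0+\log z_j}{z_j}.$$
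Whichever action she takes, $Z_j=ne^{c_j}z_j(1+O(1/n))$. By (5) and (11), $n$ times her gain from replacing $s^0$ with $s^1$ equals
$$\sum_j(\rho_j-1)w_j+O(n^{-\delta/2}m\bar\pi).$$
The number $z_j$ lies between $1$ and $\rho_j$. For large $n$, the function $z\mapsto(\pi_j^0+\log z)/z$ decreases on that interval. Hence $(\rho_j-1)w_j\le(\rho_j-1)\pi_j^0$ for either sign of $\rho_j-1$, and
$$\sum_j(\rho_j-1)w_j\le-\zeta m\bar\pi.$$
Since $n^{-\delta/2}=o(\zeta)$, the action $s^0$ is strictly dominant. The only CCE has everyone playing it.

**The loss.** Type $j$ receives exactly $\pi_j^0$ in this equilibrium, and exactly $\pi_j^0+\log\rho_j$ when everyone plays $s^1$. Thus
$$\Delta(\alpha)/\beta\ge\frac1m\sum_j\log\rho_j=\mathrm{MLD}(\alpha)+\log(1-\zeta).$$
A Taylor expansion gives $\mathrm{MLD}(\alpha)=\mathrm{Var}(c_J)/(2\ell^2)+O(\ell^{-3})$. With Theorem 1, this proves the formula for $\Delta(\alpha)$.

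Taking $r=(0,1)$ gives the lower bound on $\Delta^*$. Equilibrium welfare per user is at most $L+1$ in the original units, which gives the lower bound on $\mathrm{PoA}^*$. $\blacksquare$

## Appendix C. Proof of Theorem 3

Write $\Lambda=\log(K+1)$, so that $D=\delta n\Lambda/K$.

### C.1 Sufficiency

Suppose $D\to\infty$. Then $\delta n\ge D\to\infty$, so $L\to\infty$ and $\mathrm{MLD}(\alpha)\to0$ uniformly over games. We show that $\mu\to0$ for every fixed $H$. Inequality (10) then gives $\limsup\Delta^*=O(e^{-H})$ for all large $H$, which proves the claim.

Put $R=\delta ne^{-H}/8$. Since $\Lambda\le\sqrt K$, we have $R/\sqrt K\to\infty$.

For an integer $1\le k\le R$, the number of predictions $\eta_i$ above $H+\log(R/k)$ is binomial, with mean at least $2k$ by Lemma 1. By Chernoff's bound, it is less than $k$ with probability at most $e^{-k/4}$.

Fix an integer $k_0\ge1$, and take $n$ large enough that $R\ge\max\{k_0,2\sqrt K\}$. With probability at least $1-5e^{-k_0/4}$, the $k$th largest prediction satisfies
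$$e^{\eta_{(k)}-H}\ge\frac R{\max\{k,k_0\}}\ge1\qquad\text{for all }k\le R.$$
On this event, since $1/\lambda\ge1$,
$$e^{(\Pi^0-H)/\lambda}\ge\frac R{k_0}\sum_{k\le\min\{K,R\}}\frac1k\ge\frac R{k_0}\log(1+\sqrt K)\ge\frac{R\Lambda}{2k_0}=\frac{DKe^{-H}}{16k_0}.$$
Therefore $\mu\le16k_0e^H/D+5e^{-k_0/4}$. Let $n\to\infty$ and then $k_0\to\infty$. $\blacksquare$

### C.2 Necessity

Suppose $D\le C$ along a subsequence. Since $x/\log(1+x)$ is increasing,
$$\delta n\le CK/\Lambda,\qquad \delta\Lambda\le C,\qquad \delta\le C/\log(n+1).$$
In particular $K^\delta\le e^C$, and we may assume $\lambda\ge1/2$. We use only the upper bounds of Lemma 1 on the variance and the tail, which hold trivially when $\delta=0$.

Fix $0<\kappa\le\min\{1,b/16\}$, to be chosen last. All constants below depend only on $\beta$ and $C$. How large $n$ must be may also depend on $\kappa$.

**Two probability estimates.** Let $\mathcal E$ be the event that every $\eta_i>-\kappa$. For large $n$, $\eta_i\le-\kappa$ implies $S_i\le e^{-\kappa/2}$. Take $t=\log^2n$, so that $t^\lambda=(1-o(1))t$. Then
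$$\Pr[\mathcal E^c]\le n\exp(te^{-\kappa/2}-t^\lambda)=n^{-\omega(1)}.$$
Since $|\Pi|\le b+\log n+\sum_i|\eta_i|$, Cauchy–Schwarz shows that $\mathcal E^c$ contributes $o(1/n)$ to any creator's reward from one type.

Next put $Q=e^{\Pi/\lambda}$. We claim that $Q/K$ is bounded in probability, uniformly over profiles. Indeed,
$$Q\le B^2\Big(e^4K+\sum_i e^{\eta_i/\lambda}\mathbf 1\{\eta_i\ge2\}\Big).$$
Fix $t\ge2$ and put $Y=\Lambda+t$. Then $\Pr[M>Y]\le2\delta ne^{-Y}\le3Ce^{-t}$. The terms with $2\le\eta_i\le Y$ have total expectation at most
$$2\delta nYe^{2\delta Y}\le2C(1+2t)e^{2C+t}K.$$
Markov's inequality proves the claim.

**The instance.** There are $m$ types, where $m$ is a constant chosen below. Creators $1,\dots,K+1$ are *active* and have two actions:

- $s^0$ has level $b/2$ for every type.
- $s^1$ has level $b$ for type 1 and level $b/2-3\kappa$ for the other types.

Every other creator has a single action, of level zero for all types. Let $G(x)$ be creator 1's reward from one type when her level is $x$ and the other active creators play $s^0$.

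On $\mathcal E$, every active score exceeds $b/4$ under either action. Thus on $\mathcal E$ the reward $P_1\Pi$ is nonnegative and nondecreasing in $x\ge b/2-3\kappa$. In particular, $G(b/2)\ge-o(1/n)$.

**A high level brings a bounded reward.** Let $x=b$ and $w=e^{y_1/\lambda}$. On $\mathcal E$, if creator 1 is listed, then $Q\ge\max\{w,e^{-2}K\}$. Since $\log(1+Q)/Q$ is decreasing,
$$P_1\Pi\le w\,\frac{\log(1+Q)}Q\le\frac{e^2\Lambda}K\min\{w,K\}+\Big(\log\frac wK\Big)_+.$$
Lemma 1 gives $\Pr[w>z]\le2B\delta z^{-\lambda}$ for $z\ge z_0:=e^{2(b+2)}$. Consequently,
$$\mathbb E\min\{w,K\}\le z_0+2BK^\delta=O(1),$$
$$\mathbb E\Big(\log\frac wK\Big)_+=\int_K^\infty\Pr[w>z]\frac{dz}z=O(K^{-\lambda})=O(1/K).$$
For a constant $C_1$ and all large $n$, it follows that
$$G(b)-G(b/2)\le C_1\Lambda/K. \tag{12}$$

**A slightly lower level is costly.** Consider the profile in which all active creators play $s^0$. Let $X$ count the inactive creators with $\eta_i\ge b/4$. By Chebyshev's inequality, this binomial variable has success probability $O(\delta)=o(1)$ and mean $O(K/\Lambda)$.

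Hence $\Pr[X\le K/2]\ge c_0$ for a constant $c_0>0$. For $K$ above a constant, this is Markov's inequality. For smaller $K$, the mean is bounded, so $\Pr[X=0]$ is bounded away from zero.

Choose $C_2$ with $\Pr[Q>C_2K]\le c_0/4$. For large $n$, the event
$$\mathcal F=\mathcal E\cap\{X\le K/2\}\cap\{Q\le C_2K\}$$
has probability at least $c_0/2$. On $\mathcal F$, at least $K-X\ge K/2$ active creators are listed. By symmetry, the probability that $\mathcal F$ holds and creator 1 is listed is at least $c_0/8$. Since $\Pr[\eta_1\ge\kappa]\le4\delta/\kappa^2=o(1)$, we may also require $\eta_1<\kappa$ and keep probability at least $c_0/10$.

On this last event,
$$P_1\ge\frac1{C_2K},\qquad \Pi\ge\frac b4+\frac12\log\lceil K/2\rceil=\Omega(\Lambda).$$
At level $b/2-3\kappa$, creator 1 would instead rank below all $K$ other active creators and earn nothing. Using monotonicity on the rest of $\mathcal E$, we obtain constants $c_1,c_2>0$ such that
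$$G(b/2)-G(b/2-3\kappa)\ge c_1\Lambda/K,\qquad \sum_{i\le K+1}p_i\ge c_2. \tag{13}$$

**Equilibrium and loss.** Choose $m>1+C_1/c_1$. By (12) and (13), switching to $s^1$ is unprofitable, so the profile is a pure Nash equilibrium.

Now let all active creators switch. Type 1 would gain at least $bc_2/2$ even if its lists and choices stayed the same. Top-$K$ lists are optimal given $\eta$, so its actual gain is no smaller. Every other type loses at most $3\kappa$.

Take $\kappa=\min\{1,\,b/16,\,bc_2/(12m)\}$. Total welfare then rises by at least $bc_2/4$. In the original units, $\Delta^*\ge c_2/(4m)$ for all large $n$ in the subsequence. $\blacksquare$

## Appendix D. Proofs for Section 4.3

**Proof of Corollary 1.** The time-averaged distribution satisfies each CCE inequality up to $\mathrm{Reg}/(\beta T)$ in our units. This adds $n\,\mathrm{Reg}/(\beta mT)$ to the left side of (9). That side is at least $\ell$, so its logarithm increases by at most $n\,\mathrm{Reg}/(mLT)$. The rest of Section A.4 is unchanged. $\blacksquare$

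**Proof of Proposition 1.** Exposure rewards sum to $m$. The first part of (4) and the CCE inequalities give
$$1\ge(1-O(\theta))\,\mathbb E\big[Z_J(\mathbf s^*)/Z_J(\mathbf s)\big].$$
Jensen's inequality and (5) give $\Delta(\alpha)=O(\theta)$. Choose $H$ as in Section A.4. $\blacksquare$

**Proof of Corollary 2.** It suffices to bound the gain from listing all $n$ items for an arbitrary profile and type.

The weights $e^{y_i/\lambda}$ are a common multiple of $v_i^{1/\lambda}S_i$. Realize the latter as the increments of a $\lambda$-stable subordinator over consecutive intervals of lengths $v_i$. Each increment is the sum of the jumps in its interval. The ranked jumps on $[0,Z]$ are a common multiple of $t_1^{-1/\lambda},t_2^{-1/\lambda},\dots$, where $t_1<t_2<\cdots$ form a unit-rate Poisson process (Pitman and Yor, 1997).

The $K$ largest jumps lie in at most $K$ intervals, so the $K$ largest increments sum to at least their total. The gain is therefore at most
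$$\lambda\,\mathbb E\log\frac{\sum_{k\ge1}t_k^{-1/\lambda}}{\sum_{k\le K}t_k^{-1/\lambda}}\le\lambda\,\mathbb E\sum_{k>K}(t_1/t_k)^{1/\lambda}=\frac{\lambda^2}\delta\,\mathbb E\big[t_K(t_1/t_K)^{1/\lambda}\big].$$
The equality conditions on $t_1,\dots,t_K$ and integrates over the remaining points.

The ratio $t_1/t_K$ is independent of $t_K$, and $\mathbb Et_K=K$. By Jensen's inequality, the last expectation satisfies
$$\mathbb E\big[t_K(t_1/t_K)^{1/\lambda}\big]=K\,\frac{\mathbb Et_1^{1/\lambda}}{\mathbb Et_K^{1/\lambda}}\le\Gamma(1+1/\lambda)\,K^{-\delta/\lambda}.$$
Multiplying by $\beta$ restores the original units. $\blacksquare$
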